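# Exclusion Zones of Instant Runoff Voting in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An exclusion zone of instant runoff voting (IRV) is a set of positions that contains the winner whenever it contains a candidate. Tomlinson, Ugander, and Kleinberg proved that a hyperrectangle of dimension $d\ge2$ with uniform $L_1$ or $L_2$ voters has no exclusion zone other than itself. We determine the minimal exclusion zone of every axis-parallel hyperrectangle with uniform $L_p$ voters, for all $d\ge2$ and $1\le p\le\infty$, when indifferent voters split their votes equally. For finite $p$ it is the whole hyperrectangle, and this remains true for every positive voter density that is mirror-symmetric in two coordinates. For $p=\infty$ and sides $w_1\ge\dots\ge w_d$, it is an explicit slab. The slab is a proper subset exactly when $w_1\ge4\,\mathbb E\max_{j\ge2}w_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$. We also characterize the norms in dimension $d\ge2$ under which IRV can exclude interior positions. If the unit ball has no facet, every exclusion zone of a convex body with positive voter density contains its whole interior. If the unit ball has a facet, a suitably oriented hyperrectangle with uniform voters has an exclusion zone that omits nearly a third of its volume.

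## 1 Introduction

Spatial models of voting let us ask which ideological positions a voting rule rewards. On a line, Condorcet methods reward proximity to the median voter [2]. Instant runoff voting (IRV) offers a weaker guarantee of the same kind. With voters uniform on $[0,1]$, a single candidate in $[1/6,5/6]$ forces the winner to lie in that interval [9]. A set with this property is called an *exclusion zone*, and it is *nontrivial* if it is not the whole space.

Tomlinson, Ugander, and Kleinberg [10] showed that this guarantee can vanish in higher dimensions. Their main theorem says that hyperrectangles of dimension $d\ge2$ have no nontrivial exclusion zone with uniform $L_1$ or $L_2$ voters. Its proof computes vote shares along explicit chains of elections, separately for the two metrics. They also found an irregular polygon with a nontrivial zone for $L_1$ voters, and asked whether any connected space has one for $L_2$ voters. These results leave open how much is due to the shape of the space and how much to the way voters measure distance.

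We first complete the picture for axis-parallel hyperrectangles and $L_p$ metrics. For every finite $p$ and every $d\ge2$, there is no nontrivial exclusion zone (Theorem 1). The voters need not be uniform: any positive density invariant under two coordinate reflections will do. The proof uses connectedness in place of explicit chains.

The conclusion fails at $p=\infty$. For uniform $L_\infty$ voters who split tied votes equally, we compute the minimal exclusion zone of every axis-parallel hyperrectangle (Theorem 2). In the plane there are three regimes. Below aspect ratio $2$, there is no nontrivial zone. From ratio $2$ on, the two ends of the rectangle are excluded. From ratio $6$ on, the minimal zone is exactly the middle two thirds, as on a line.

We then identify the feature of a norm that makes such zones possible (Theorem 3). Suppose $d\ge2$ and the unit ball has no facet. Then no interior position can be excluded, for any positive density on any finite union of convex bodies with connected interior. Conversely, every norm with a facet admits a hyperrectangle, possibly rotated, in which uniform voters exclude nearly a third of the positions. The restriction to interior positions is necessary. A triangle with uniform $L_2$ voters can exclude one of its vertices (Proposition 1), which answers the question from [10].

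## 2 Related work

Exclusion zones were introduced in [9] and developed for general metric spaces in [10], the closest work to ours. We borrow two ideas from these papers. The first is to examine the round in which only one candidate of the zone remains. The second is the configuration that [10] uses to move along the edge of a rectangle with $L_2$ voters, in which a candidate faces two near mirror images of itself. Theorem 1 comes from observing that this configuration works at every point off the mirrors, for reasons that do not require computing vote shares. Birmpas et al. [1] have since studied the complexity of exclusion zones on graphs, under a different tie convention.

Our nonexistence results resemble the instability theorems of McKelvey [6] and Schofield [8] for majority rule. Analyzing small moves through the voters' gradients goes back to Plott [7]. Pairwise contests cannot give our results, since the center of a hyperrectangle with uniform $L_p$ voters is a Condorcet winner [10]. The choice of norm has also been studied for the representability of preference profiles [4] and for Condorcet winning sets [5].

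## 3 Voting preliminaries

Voters and candidates lie in a compact set $M\subset\mathbb R^d$, with $d\ge2$ throughout. Voters follow a probability distribution $\mu$ with a *positive density*, meaning a Lebesgue density that is positive almost everywhere on $M$. The distance from a voter $v$ to a candidate $x$ is $\varphi(v-x)$, where $\varphi$ is continuous. For $L_p$ voters, $\varphi=\|\cdot\|_p$.

An election has finitely many distinct candidates. Each voter divides one vote equally among the nearest remaining candidates. This is the Split-IRV convention [3], which [10] also adopts for graphs. It matters for $L_\infty$, where indifferent voters can have positive mass. IRV repeatedly eliminates a candidate with the smallest vote share until one remains.

**Definition 1** ([10]). A nonempty set $S\subseteq M$ is an *exclusion zone* if every election with a candidate in $S$ has its winner in $S$, however elimination ties are broken. The *minimal* exclusion zone is the one contained in all others.

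We write $e_i$ for the $i$th coordinate vector, $\sigma_i$ for the reflection that negates coordinate $i$, and $t_+=\max(t,0)$.

## 4 Properties of excluded positions

Given $S\subseteq M$, we always write $T=M\setminus S$. Our proofs show that once $T$ contains certain points, it must contain others. We start with three basic facts, all implicit in [10].

**Lemma 1.**

(a) A nonempty set $S$ is an exclusion zone if and only if there are no $x\in S$ and finite nonempty $A\subseteq T$ such that $x$ has a smallest share in $\{x\}\cup A$.

(b) If $S$ is an exclusion zone and $y\in T$ gets at least half the vote against $x$, then $x\in T$.

(c) If $S$ is an exclusion zone and $\sigma_i$ preserves $M$, $\mu$, and $\varphi$, then $\sigma_i$ preserves $S$ and $T$.

*Proof.* If $x$ and $A$ as in (a) exist, then $x$ can be eliminated first and the winner lies in $T$. Conversely, if an election meets $S$ and is won in $T$, the round that eliminates the last candidate of $S$ supplies $x$ and $A$. Part (b) is the case $|A|=1$. Part (c) follows from (b), because distinct candidates $y$ and $\sigma_i y$ tie. ∎

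We will often perturb candidates. For a finite nonempty set $A$, let
$$\kappa(x;A)=\mu\{v:\ \varphi(v-x)\le\varphi(v-y)\text{ for all }y\in A\}.$$
This is an upper bound on the share of $x$ against $A$. Each voter's strict preferences survive sufficiently small changes in the candidates' positions. By Fatou's lemma, $\kappa$ is therefore upper semicontinuous in those positions. For the same reason, the mass of voters with a given *unique* nearest candidate is lower semicontinuous.

The next lemma combines semicontinuity with the elementary fact that an IRV tally can at most double in one round.

**Lemma 2** (Squeeze Lemma). Let $S$ be an exclusion zone, $x\in M$, and $A\subseteq T$ finite and nonempty. If $\kappa(x;A)<2^{-|A|}$, then $T$ contains a neighborhood of $x$ in $M$.

*Proof.* Every $x'\in M$ near $x$ also has $\kappa(x';A)<2^{-|A|}$. Suppose such an $x'$ lies in $S$. Then it wins the election $\{x'\}\cup A$. An elimination lowers no survivor's share, so in each round $x'$ gains at most the share of the eliminated candidate, which is at most its own. After $|A|$ rounds its share is less than $1$, although it is the only candidate left. ∎

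## 5 IRV exclusion zones in hyperrectangles

In this section $M$ is the hyperrectangle $R=[-h_1,h_1]\times\dots\times[-h_d,h_d]$, with all $h_i>0$.

### 5.1 Finite $p$

Our first result contains Theorem 1 of [10] as the case of uniform voters and $p\in\{1,2\}$.

**Theorem 1.** Let $d\ge2$, and let the voters have a positive density on $R$ that is invariant under $\sigma_1$ and $\sigma_2$. Let $\varphi$ be continuous and invariant under $\sigma_1$ and $\sigma_2$. Suppose $\varphi(w)$ is strictly increasing in each of $|w_1|$ and $|w_2|$ when the other coordinates are fixed. Then IRV has no nontrivial exclusion zone. In particular, this holds for $L_p$ voters for every $1\le p<\infty$.

*Proof.* Let $S$ be an exclusion zone, and let $Q=\{z\in R:z_1>0,\ z_2>0\}$. Fix $z\in Q$ and consider the election $\{z,\sigma_1z,\sigma_2z\}$. For $i\in\{1,2\}$, a voter strictly prefers $\sigma_iz$ to $z$ if $v_i<0$, and weakly prefers $z$ otherwise. Each quadrant in the first two coordinates has mass $1/4$, so
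$$\kappa(z;\{\sigma_1z,\sigma_2z\})=1/4.$$

Every voter with $v_1<0\le v_2$ has $\sigma_1z$ as unique nearest candidate. By continuity, so does every voter in a small ball around $(-h_1/2,0,\dots,0)$. Half of that ball has $v_2<0$. Thus $\sigma_1z$ is the unique nearest candidate for a mass strictly greater than $1/4$. The same holds for $\sigma_2z$.

By semicontinuity, $x$ has strictly the smallest share in $\{x,\sigma_1y,\sigma_2y\}$ whenever $x,y\in R$ are both close enough to $z$. By Lemma 1(a) and (c), we cannot then have $x\in S$ and $y\in T$. So every point of $Q$ has a neighborhood lying wholly in $S$ or wholly in $T$. Since $Q$ is connected, $Q\subseteq S$ or $Q\subseteq T$. By reflection, the same alternative holds for $Q'=\{x\in R:x_1x_2\ne0\}$.

Suppose $Q'\subseteq T$. If $x_1=0\ne x_2$, then for small $\epsilon>0$ the points $x\pm\epsilon e_1$ lie in $T$, and
$$\kappa(x;\{x\pm\epsilon e_1\})\le\mu\{|v_1|\le\epsilon/2\}<1/4.$$
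Hence $x\in T$ by Lemma 2. Now $T$ contains every point with $x_2\neq0$, and the same argument with $e_2$ gives $T=R$. This is impossible because $S$ is nonempty.

Therefore $Q'\subseteq S$. If $y_1=0\ne y_2$, then $y$ gets at least half the vote against $y+\epsilon e_1\in S$, so $y\in S$ by Lemma 1(b). Repeating this with $e_2$ gives $S=R$. ∎

### 5.2 The case $p=\infty$

The $L_\infty$ norm is not strictly increasing in each coordinate. In a long hyperrectangle, distant voters see only a candidate's position along the long axis. We now determine exactly how much of the one-dimensional exclusion zone this restores.

Order the coordinates so that $h_1\ge\dots\ge h_d$. For a uniform voter $v\in R$, put
$$Z=\max_{j\ge2}\,(h_j-v_j),\qquad m=\mathbb EZ,\qquad g(a)=\mathbb E\min(a/2,\ a-Z).$$
Thus $m$ is the mean distance from a corner of the cross-section to a random point of the cross-section. The function $g$ is continuous and strictly increasing, with $g(0)<0$ and $g(a)\to\infty$. Define $\alpha$ and $\beta$ by
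$$\alpha=h_1/2+m,\qquad g(\beta)=h_1/3.$$

**Theorem 2.** Let $d\ge2$ and $h_1\ge\dots\ge h_d$. With uniform $L_\infty$ voters on $R$ who split tied votes equally, the minimal IRV exclusion zone is
$$S^*=\{x\in R:\ |x_1|<\alpha\ \text{ or }\ |x_1|\le\beta\}.$$
It is nontrivial if and only if $h_1\ge2m$.

*Proof sketch.* There are two ways to attack the last candidate in a slab. One opponent can stand just beyond it when it is near an end of the slab, while another takes the far half of the electorate. Alternatively, two opponents can flank it when it is midway between the ends. These attacks give the thresholds $\alpha$ and $\beta$, and a convexity argument shows that intermediate positions are no more vulnerable. For minimality, we show that excluding any point of $S^*$ forces the exclusion of a neighborhood of every edge of $R$. An outermost point of what remains can then be squeezed. The full proof is in Appendix A.

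In terms of side lengths $w_j=2h_j$, the criterion reads $w_1\ge4\,\mathbb E\max_{j\ge2}w_jU_j$, with the $U_j$ independent and uniform on $[0,1]$. For example, a $w\times1\times\dots\times1$ hyperrectangle with $w\ge1$ has a nontrivial zone exactly when $w\ge4(d-1)/d$. In the plane, the zone itself has a simple form.

**Corollary 1.** With uniform $L_\infty$ voters on $[0,w]\times[0,1]$, where $w\ge1$, the minimal IRV exclusion zone is $I\times[0,1]$, where
$$I=\begin{cases}[0,w],&1\le w<2,\\[2pt] \left(\frac w4-\frac12,\ \frac{3w}4+\frac12\right),&2\le w<6,\\[2pt] \left[\frac w6,\ \frac{5w}6\right],&w\ge6.\end{cases}$$

*Proof.* Center the rectangle and double it, so that $h_1=w$ and $h_2=1$. Then $Z$ is uniform on $[0,2]$, $m=1$, and $\alpha=w/2+1$. We have $g(a)=a-1-a^2/16$ for $0\le a\le4$, and $g(a)=a/2$ for $a\ge4$.

For $w<2$ the zone is trivial. For $2\le w<6$,
$$g(\alpha)-w/3=(3w-2)(6-w)/192>0,$$
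so $\beta<\alpha$. For $w\ge6$ we have $\beta=2w/3\ge\alpha$. Undoing the scaling gives the result. ∎

## 6 IRV exclusion zones for general norms

We now drop all symmetry assumptions. A *convex body* is a compact convex set with nonempty interior. A *region* is a finite union of convex bodies such that the interior of the union is connected. A norm *has a facet* if its unit sphere contains a convex set of dimension $d-1$. The $L_1$ and $L_\infty$ norms have facets. Strictly convex norms, including $L_p$ for $1<p<\infty$, do not.

**Theorem 3.** Let voters measure distance by a norm $N$ on $\mathbb R^d$, where $d\ge2$.

(a) If $N$ has no facet, then for every region $M$ and every positive voter density on $M$, every IRV exclusion zone contains the interior of $M$.

(b) If $N$ has a facet, then for every $\epsilon>0$ some hyperrectangle with uniform voters, not necessarily axis-parallel, has an IRV exclusion zone of relative volume less than $2/3+\epsilon$.

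*Proof of (a).* The norm is differentiable almost everywhere. Call a vector $\xi$ *generic* if $\nabla N(w)\cdot\xi\ne0$ for almost every $w$. We first show that every hyperplane $n^\perp$ contains a generic vector.

A gradient $q=\nabla N(w)$ has dual norm $1$ and satisfies $q\cdot w=N(w)$. For a fixed $q$ of dual norm $1$, the set $\{w:q\cdot w=N(w)\}$ is a convex cone. It has empty interior because $N$ has no facet, so it is a null set. Only two vectors of dual norm $1$ are parallel to $n$. Hence, for almost every $w$, the vectors $\xi\in n^\perp$ with $\nabla N(w)\cdot\xi=0$ form a proper subspace of $n^\perp$. By Fubini's theorem, almost every $\xi\in n^\perp$ is generic.

Let $S$ be an exclusion zone, let $\Omega$ be the interior of $M$, and let $U\subseteq\Omega$ be the interior of $T$ in $\mathbb R^d$. Suppose for a contradiction that there is a point $y\in T\cap\Omega$.

*Step 1: $U$ is nonempty.* Take a generic $\xi$, with its sign chosen so that at least half the voters have $\nabla N(v-y)\cdot\xi<0$. Choose $t>0$ with $x=y+t\xi\in\Omega$. By convexity, these voters satisfy
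$$N(v-x)\ge N(v-y)-t\,\nabla N(v-y)\cdot\xi>N(v-y).$$
All voters in a small ball around $y$ also strictly prefer $y$ to $x$. Since $\nabla N$ is odd, half the volume of this ball has not yet been counted. Thus $\kappa(x;\{y\})<1/2$, and $x\in U$ by Lemma 2.

*Step 2: $U\ne\Omega$.* Suppose $\Omega\subseteq T$, and take $x\in S$. Among the convex bodies that form $M$, those missing $x$ are at distance at least some $r>0$ from it. Choose a finite set $A_0\subset\Omega$ such that each point of those bodies is at distance less than $r$ from $A_0$. Voters in those bodies strictly prefer a member of $A_0$ to $x$.

Let $W$ be the union of the interiors of the bodies containing $x$. From the bounded set of directions $(v-x)/N(v-x)$ with $v\in W\setminus\{x\}$, choose $\xi_1,\dots,\xi_k$ so that every such direction is at distance less than $1$ from one of them. By convexity, $x+\epsilon\xi_i\in\Omega$ for all small $\epsilon>0$. If $v=x+t\xi\in W$ with $N(\xi)=1$ and $t\ge\epsilon$, then for some $i$,
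$$N(v-x-\epsilon\xi_i)\le t-\epsilon+\epsilon N(\xi-\xi_i)<t.$$
Put $A_\epsilon=A_0\cup\{x+\epsilon\xi_1,\dots,x+\epsilon\xi_k\}\subseteq T$. Boundaries of convex bodies are null, so
$$\kappa(x;A_\epsilon)\le\mu\{N(v-x)<\epsilon\}\to0.$$
The size of $A_\epsilon$ stays bounded, so Lemma 2 gives $x\in T$, a contradiction.

*Step 3: squeezing a boundary point of $U$.* We use the standard device of a touching ball. Since $\Omega$ is connected, $U$ has a boundary point in $\Omega$. Choose $c\in U$ so close to that point that a Euclidean nearest point $z$ to $c$ in $\mathbb R^d\setminus U$ also lies in $\Omega$. Then $z$ is in the closure of $S$. With $n=c-z$, the open Euclidean ball of radius $\|n\|_2$ around $c$ lies in $T$.

Take a generic $\xi\in n^\perp$ and put $y^\pm=z\pm\epsilon\xi+\epsilon^{3/2}n$. For small $\epsilon$,
$$\|y^\pm-c\|_2^2=\epsilon^2\|\xi\|_2^2+(1-\epsilon^{3/2})^2\|n\|_2^2<\|n\|_2^2,$$
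so $y^\pm\in T$. For almost every voter,
$$N(v-y^\pm)=N(v-z)\mp\epsilon\,\nabla N(v-z)\cdot\xi+o(\epsilon),$$
and the linear term is nonzero. Such a voter strictly prefers one of $y^\pm$ to $z$ once $\epsilon$ is small. By dominated convergence, $\kappa(z;\{y^+,y^-\})\to0$. Lemma 2 then puts a neighborhood of $z$ in $T$, although $z$ is in the closure of $S$. This contradiction proves (a). ∎

*Proof of (b).* We reduce to the one-dimensional argument of [9]. The hyperplane supporting a facet gives a linear functional $\ell$ with $|\ell|\le N$ everywhere and $\ell=N$ on an open cone. Choose $e$ in this cone with $\ell(e)=1$. Let $B$ be a $(d-1)$-dimensional cube in $e^\perp$ centered at the origin, and put
$$M=\{te+b:\ |t|\le L,\ b\in B\}.$$

Once $|t|$ is large, $te+b$ lies in the cone or its negative for all $b\in2B$. So there is a constant $K>0$, independent of $L$, such that $|\ell|\le K$ on $B$ and
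$$|\ell(v-x)|\le N(v-x)\le\max\{|\ell(v-x)|,K\}\qquad\text{for all }v,x\in M.\tag{1}$$
For a uniform voter, $\ell(v)$ is symmetric about $0$ and has density $1/(2L)$ on $[-L+K,L-K]$. Put $s=2L/3+3K$, with $L$ large enough that $s\le L-K$. The set $S=\{x\in M:|\ell(x)|\le s\}$ has relative volume $2/3+3K/L$, which is below $2/3+\epsilon$ for large $L$.

Let $x\in S$ face opponents in $T$. By (1), $x$ is the unique nearest candidate of every voter with
$$\frac{\ell(x)-s}2+K<\ell(v)<\frac{\ell(x)+s}2-K.$$
These voters have mass $(s-2K)/(2L)>1/3$. So $x$ cannot have a smallest share against two or more opponents.

If there is one opponent $y$, we may assume $\ell(y)>s$. By (1), $x$ wins every voter with
$$\ell(v)<\min\{(\ell(x)+\ell(y))/2,\ \ell(y)-K\}.$$
The right side is positive, so $x$ has a strict majority. By Lemma 1(a), $S$ is an exclusion zone. ∎

Part (b) applies to $L_1$, so the hyperrectangle theorem of [10] fails for $L_1$ voters if rotations are allowed. Part (a) applies to the polygon of [10, Theorem 2]: under a norm without facets, none of its interior points can be excluded. Boundary points, however, can be excluded even with Euclidean voters on a convex body.

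**Proposition 1.** Let $M$ be the triangle with vertices $(0,0)$ and $(1,\pm1/3)$. With uniform $L_2$ voters, $M\setminus\{(0,0)\}$ is an IRV exclusion zone.

*Proof.* Let $v,x\in M$ with $x\ne0$, so that $x_1>0$. Then $v\cdot x\ge\frac89v_1x_1$ and $\|x\|_2^2\le\frac{10}9x_1$. Every voter with $v_1>5/8$ therefore has $2v\cdot x>\|x\|_2^2$, and strictly prefers $x$ to the origin. These voters have mass $39/64>1/2$, so Lemma 1(a) applies. ∎

Thus connected spaces with nontrivial zones for $L_2$ voters exist. Among regions, such zones can omit only boundary points.

## 7 Discussion

Symmetry and the shape of the unit ball play different roles in these results. For positive densities on regions, the absence of facets already prevents the exclusion of interior positions. On a hyperrectangle, two mirror symmetries and strict monotonicity also protect the boundary, and they do so even for $L_1$, which has facets. For $L_\infty$, where strict monotonicity fails, the answer depends on the side lengths.

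Several questions remain. We have not found the minimal zones of hyperrectangles for general polyhedral norms, or for nonuniform $L_\infty$ voters. Theorem 3(a) does not say which boundary points can be excluded. Finally, the connectedness argument in Theorem 1 gives no bound on the number of elections needed to pass from the center to a corner. It would be interesting to know how that number grows with $p$ and the aspect ratio.

## Appendix A: Additional proofs

This appendix proves Theorem 2. Voters are uniform on $R$ and use the $L_\infty$ norm. We will use the bounds $0\le Z\le2h_2$ and $h_2\le m<2h_2$. If $\alpha\le h_1$, then $m\le h_1/2$, so $\alpha\ge2m\ge2h_2$. Hence
$$\alpha\le a\le h_1\quad\Longrightarrow\quad a\ge2h_2\ge Z.\tag{2}$$

### A.1 The slab is an exclusion zone

**Lemma 3.** $S^*$ is an exclusion zone. It is nontrivial if and only if $h_1\ge2m$.

*Proof.* Let $x\in S^*$ face a finite nonempty set $A\subseteq R\setminus S^*$. By symmetry, assume $x_1\ge0$. Put $a=\min_{y\in A}|y_1|$. Then $\alpha\le a\le h_1$, $\beta<a$, and $x_1<a$. In this proof we scale vote shares so that they sum to $2h_1$.

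Define the convex function
$$G(D)=h_1-a+\mathbb E\max(D/2,Z).$$
Using $a\ge\alpha$, then $a>\beta$, and then (2), we get
$$G(0)\le h_1/2,\qquad G(a)=h_1-g(a)<2h_1/3,\qquad G(2a)=h_1.\tag{3}$$

Let $Y=\max_{j\ge2}|v_j-x_j|$. A voter who gives any vote to an opponent with $y_1\ge a$ must satisfy $a-v_1\le\max(|v_1-x_1|,Y)$. Since $x_1<a$, this implies
$$a-v_1\le\max\{(a-x_1)/2,\ Y\}.$$
Each $|v_j-x_j|$ is stochastically dominated by $h_j-v_j$, and the coordinates are independent. So $Y$ is stochastically dominated by $Z$. Integrating first over $v_1$, the opponents with $y_1\ge a$ receive at most $G(a-x_1)$ in total. Likewise, those with $y_1\le-a$ receive at most $G(a+x_1)$.

By (3) and convexity, $G(D)<h_1$ for $0\le D<2a$. So if all opponents are on one side, $x$ has a strict majority.

Otherwise, put $D=a-x_1\in(0,a]$. The convex function $t\mapsto2G(t)+G(2a-t)$ is at most $2h_1$ at $t=0$ and less than $2h_1$ at $t=a$. It is therefore less than $2h_1$ at $t=D$. The share of $x$ is at least
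$$2h_1-G(D)-G(2a-D)>G(D),$$
which exceeds the share of any opponent with $y_1\ge a$. By Lemma 1(a), $S^*$ is an exclusion zone.

This zone is nontrivial exactly when $h_1\ge\alpha$ and $h_1>\beta$. The first condition is equivalent to $h_1\ge2m$, and we show that it implies the second. Let
$$\Delta=\mathbb E(Z-m)_+=\mathbb E(m-Z)_+,\qquad F(t)=\Pr(Z\le t)=\prod_{j\ge2}\min\Big(1,\frac t{2h_j}\Big).$$
The ratio $F(t)/t$ is nondecreasing on $(0,2h_2]$, so $\Delta=\int_0^mF(t)\,dt\le mF(m)/2$. Also, $Z-m<m$ almost surely and $F(m)<1$, so $\Delta<m(1-F(m))$. Adding twice the first inequality to the second gives $3\Delta<m$. If $h_1\ge2m$, it follows that
$$g(h_1)=h_1/2-\mathbb E(Z-h_1/2)_+\ge h_1/2-\Delta>h_1/3.$$
Thus $h_1>\beta$. ∎

### A.2 The slab is minimal

Fix any exclusion zone $S$, with complement $T$. By Lemma 1(c), both sets are invariant under every $\sigma_i$. The next four lemmas give ways to enlarge a known part of $T$. The first moves an excluded point outward.

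**Lemma 4.** If $y\in T$, $x\in R$, and $|x_j|\ge|y_j|$ for all $j$, then $x\in T$.

*Proof.* By reflecting and changing one coordinate at a time, we may assume that $x$ and $y$ differ only in coordinate $j$, with $0\le y_j<x_j$. Put $c=(x_j+y_j)/2>0$. A voter who strictly prefers $x$ has $v_j>c$. Replacing $v_j$ by $2c-v_j$ preserves volume and sends this voter to one in $R$ who strictly prefers $y$. So $y$ gets at least half the vote, and Lemma 1(b) applies. ∎

Next, sufficiently short coordinates can be changed freely.

**Lemma 5.** Let $y\in T$ and $x\in R$ satisfy $x_1=y_1=a>0$. If $x_j=y_j$ for every $j\ge2$ with $2h_j>a$, then $x\in T$.

*Proof.* Let $\tau$ be the maximum of $|v_j-x_j|$ over those $j\ge2$ with $2h_j>a$, taking $\tau=0$ if there are none. Every other coordinate $j\ge2$ contributes at most $a$ to any distance.

Compare $x$ with $\sigma_1y\in T$. A voter with $v_1>0$ strictly prefers $x$ if $\tau<a+|v_1|$, and is indifferent otherwise. A voter with $v_1<0$ strictly prefers $\sigma_1y$ under the same condition, and is indifferent otherwise. Since $\tau$ does not depend on $v_1$, the contest is a tie. Lemma 1(b) applies. ∎

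For longer coordinates we return to the configuration of Theorem 1, now accounting for indifferent voters.

**Lemma 6.** Let $y\in T$ have $y_1=a$ and $y_k=h_k$, where $k\ge2$ and $h_k\le a<2h_k$. Then $y-\delta e_k\in T$ for all small $\delta>0$.

*Proof.* For a voter $v$, write
$$r=|v_1-a|,\quad\bar r=|v_1+a|,\quad s=h_k-v_k,\quad\bar s=h_k+v_k,\quad\tau=\max_{j\ne1,k}|v_j-y_j|,$$
with $\tau=0$ if $d=2$. We discard the null set of voters for whom two of these five numbers coincide. The distances to $y$, $\sigma_1y$, $\sigma_ky$, and $\sigma_1\sigma_ky$ are, respectively,
$$\max(r,s,\tau),\quad\max(\bar r,s,\tau),\quad\max(r,\bar s,\tau),\quad\max(\bar r,\bar s,\tau).$$

We first show that $y$ has strictly the smallest share in $C=\{y,\sigma_1y,\sigma_ky\}$. For $i\in\{1,k\}$, the share of $\sigma_iy$ in $C$ equals the share of $y$ in $\sigma_iC$. So it suffices to show that $y$ does strictly better in both $\sigma_1C$ and $\sigma_kC$ than in $C$.

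The election $\sigma_1C$ is obtained from $C$ by replacing $\sigma_ky$ with $\sigma_1\sigma_ky$. Any voter who gives $y$ some vote in $C$ has $r\le\max(\bar r,\bar s,\tau)$. Otherwise $\sigma_1y$ would be strictly closer than $y$ when $s<r$, and $\sigma_ky$ would be strictly closer when $s>r$. For such a voter, the new opponent is thus at least as far away as the old one. So every voter gives $y$ at least as much in $\sigma_1C$ as in $C$. Exchanging $(r,\bar r)$ with $(s,\bar s)$ proves the same for $\sigma_kC$.

For strictness, take two voters with $\tau=0$ and a small $\epsilon>0$. Their distances are as follows.

| $(v_1,v_k)$ | $y$ | $\sigma_1y$ | $\sigma_ky$ | $\sigma_1\sigma_ky$ |
|---|---|---|---|---|
| $(a,-\epsilon)$ | $h_k+\epsilon$ | $2a$ | $h_k-\epsilon$ | $2a$ |
| $(-\epsilon,h_k)$ | $a+\epsilon$ | $a-\epsilon$ | $2h_k$ | $2h_k$ |

Both give $y$ nothing in $C$. The first gives $y$ a whole vote in $\sigma_1C$, and the second does so in $\sigma_kC$. The relevant comparisons are strict, so they hold on sets of voters of positive volume. Hence $y$ has strictly the smallest share in $C$.

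Now replace $y$ in $C$ by $y-\delta e_k$, leaving its opponents fixed. For a fixed voter and all sufficiently small $\delta$, the vote is unchanged unless $s>\max(r,\tau)$ and $y$ was tied for nearest. Such a tie could only be with $\sigma_1y$, and would require $s>\max(r,\bar r)\ge a\ge h_k$. But then $\bar s<s$, so $\sigma_ky$ is strictly closer than $y$. The exception therefore never occurs.

By dominated convergence, all three shares tend to their values in $C$ as $\delta\to0$. So $y-\delta e_k$ has the smallest share for small $\delta$, and it lies in $T$ by Lemma 1(a). ∎

The last of the four lemmas slides an excluded point along an edge of $R$. Let $P_i(t,\eta)$ be the point with $i$th coordinate $t$ and $j$th coordinate $h_j-\eta$ for all $j\ne i$. Call $t\in[0,h_i]$ *$i$-excluded* if $P_i(t,\eta)\in T$ for all sufficiently small $\eta>0$. Put $Z_i=\max_{j\ne i}(h_j-v_j)$, so that $Z_1=Z$.

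**Lemma 7.** If $b$ is $i$-excluded and $\mathbb E(b-Z_i)_+<h_i/2$, then $0$ is $i$-excluded.

*Proof.* Choose $\gamma>0$ with $\gamma/2+\mathbb E(b-Z_i)_+<h_i/2$. It suffices to show that if $t\in(0,b]$ is $i$-excluded, then so is $t'=\max(t-\gamma,0)$.

Let $x=P_i(t',0)$ and $A=\{P_i(t,\eta),P_i(-t,\eta)\}$, with $\eta$ small enough that $A\subseteq T$. Consider a voter with $Z_i>\eta$. In every coordinate $j\ne i$, both opponents are at distance less than $Z_i$ from this voter. So $x$ can be a nearest candidate only if
$$\max(|v_i-t'|,\ Z_i)\le\min(|v_i-t|,\ |v_i+t|).$$
The bound on $|v_i-t'|$ forces $(t'-t)/2\le v_i\le(t'+t)/2$. With the bound on $Z_i$, this leaves either $-\gamma/2\le v_i<0$ or $0\le v_i\le t-Z_i$. Therefore
$$\kappa(x;A)\le\Pr(Z_i\le\eta)+\frac{\gamma/2+\mathbb E(b-Z_i)_+}{2h_i},$$
which is less than $1/4$ for small $\eta$. By Lemma 2, $T$ contains a neighborhood of $x$ in $R$. Thus $t'$ is $i$-excluded. ∎

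We now combine these moves to obtain the two thresholds.

**Lemma 8.** $T$ contains no point with $|y_1|<\alpha$.

*Proof.* Suppose it does. Since $h_2\le h_1$ and $h_2<\alpha$, Lemma 4 gives $(a,h_2,\dots,h_d)\in T$ for some $a\le h_1$ with $h_2\le a<\alpha$. For $k=2,\dots,d$ in turn, move coordinate $k$ slightly inward. The point stays in $T$, by Lemma 5 if $2h_k\le a$ and by Lemma 6 otherwise. By Lemma 4, $a$ is then $1$-excluded.

If $a\ge2h_2$, then $\mathbb E(a-Z)_+=a-m<h_1/2$. If $a<2h_2$, the bound $Z\ge h_2-v_2$ gives
$$\mathbb E(a-Z)_+\le\frac{a^2}{4h_2}<\frac a2\le\frac{h_1}2.$$
In both cases Lemma 7 shows that $0$ is $1$-excluded.

By Lemma 4, $h_i$ is now $i$-excluded for every $i\ge2$. The bound $Z_i\ge h_1-v_1$ gives $\mathbb E(h_i-Z_i)_+\le h_i^2/(4h_1)<h_i/2$, so $0$ is $i$-excluded as well. Using Lemma 4 again, there is an $\eta>0$ such that, for every $i$,
$$\{x\in R:\ x_j\ge h_j-\eta\text{ for all }j\ne i\}\subseteq T.\tag{4}$$

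Let $z$ maximize $\sum_j|z_j|$ over the closure of $S$. By symmetry, assume all $z_j\ge0$. By (4), the set $J=\{j:z_j<h_j\}$ has at least two elements. Fix $k\in J$ and define
$$\xi_j=\begin{cases}d,&j=k,\\-1,&\text{otherwise,}\end{cases}\qquad\xi'_j=\begin{cases}d,&j\in J\setminus\{k\},\\-1,&\text{otherwise.}\end{cases}$$
For small $\epsilon>0$, the set $A_\epsilon=\{z+\epsilon\xi,\ z+\epsilon\xi'\}$ lies in $R$. Both $\xi$ and $\xi'$ have positive coordinate sum, so $A_\epsilon\subseteq T$ by the choice of $z$.

For almost every voter, a unique coordinate $j$ attains $\|v-z\|_\infty$. If $v_j<z_j$, one of $\xi_j,\xi'_j$ is negative. If $v_j>z_j$, then $j\in J$ and one of them is positive. In either case, the voter strictly prefers a member of $A_\epsilon$ to $z$ once $\epsilon$ is small. Thus $\kappa(z;A_\epsilon)\to0$. By Lemma 2, $T$ contains a neighborhood of $z$ in $R$, although $z$ is in the closure of $S$. This is a contradiction. ∎

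**Lemma 9.** $T$ contains no point with $|y_1|\le\beta$.

*Proof.* Suppose $y\in T$ has $0\le y_1=a\le\beta$. By Lemma 8, $a\ge\alpha$, so (2) gives $a\ge2h_2\ge Z$. By Lemma 5 and reflection, $\pm ae_1\in T$. The point $x=(0,h_2,\dots,h_d)$ lies in $S$ by Lemma 8.

Consider the election $\{x,ae_1,-ae_1\}$ and a voter with $a-v_1<\max(a/2,Z)$. This voter has $v_1>0$. Its distance to $ae_1$ is at most $\max(|a-v_1|,a/2)$, which is less than its distance $a+v_1$ to $-ae_1$. That bound is also less than its distance $\max(v_1,Z)$ to $x$. Indeed, if $v_1>a/2$, the bound is less than $v_1$. Otherwise it equals $a-v_1$, which is then less than $Z$.

Hence $ae_1$ has share at least
$$\frac{h_1-a+\mathbb E\max(a/2,Z)}{2h_1}=\frac{h_1-g(a)}{2h_1}\ge\frac13,$$
where the last inequality uses $a\le\beta$. The same holds for $-ae_1$. So $x$ has a smallest share, contradicting Lemma 1(a). ∎

*Proof of Theorem 2.* By Lemmas 8 and 9, every exclusion zone contains $S^*$. By Lemma 3, $S^*$ is itself an exclusion zone, and it is nontrivial exactly when $h_1\ge2m$. ∎
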